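\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\operatorname{KL}}

\title{A Gaussian Coupling Proof of High-Probability Bounds\\
for Heterogeneous Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aliakbarpour, Fallah, Roy and Stevens proved that, under local differential privacy with individual levels $\eps_i\le 1$, the mean of a distribution on the $d$-dimensional ball of radius $r$ can be estimated to squared error $O(r^2(d+\log(1/\beta))/\sum_i\eps_i^2)$ with probability $1-\beta$. We give a short proof of this theorem, for the same algorithm and with an explicit constant. We write the error exactly as the conditional expectation of one Gaussian vector, and then apply the inequalities of Jensen and Markov. Neither concentration of measure nor the theory of subgaussian vectors is needed. The same identity yields their $\ell_\infty$ rate for distribution learning. We also include a short lower bound showing that the mean estimation rate is optimal in every dimension.
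\end{abstract}

\section{Introduction}
Under local differential privacy (LDP), a server learns about a population from reports that the users have randomized themselves. Users need not agree on how much noise to add, and the server may need an answer that fails only with a very small probability $\beta$. Aliakbarpour, Fallah, Roy and Stevens~\cite{AFRS} treated these two requirements together. Their main theorem concerns mean estimation in $\R^d$. It says that a weighted average of reports from the hemisphere randomizer of Duchi, Jordan and Wainwright~\cite{DJW} has squared error proportional to the sum $d+\log(1/\beta)$. Using only the boundedness of the reports would give the product $d\log(1/\beta)$.

Their proof divides the error into two parts, which need different tools:
\begin{enumerate}
\item \textit{Sampling Error:} This is controlled by a Hoeffding inequality for norm-subgaussian vectors~\cite{Jin}.
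\item \textit{Privacy Error:} L\'evy's lemma is applied on the sphere and, through a reflection, on a hemisphere. The two tail bounds are converted to moment-generating functions and recentered at a common mean. An estimate of the output radius removes the dimension from the result, and a norm bound for subgaussian vectors finishes the argument.
\end{enumerate}

We replace both parts by one observation. If a report is occasionally swapped for a suitable independent vector, its direction becomes exactly uniform. Giving it an independent random length then makes it exactly Gaussian. Averaging over this extra randomness returns a multiple of the centered report. This relation is linear, so it passes to the weighted sum over users.

\subsection{Problem Formulation}
\begin{definition}[LDP \cite{KLNRS}]
A channel $\mathcal C$ is $\eps$-LDP if $\Pr[\mathcal C(x)\in A]\le e^{\eps}\Pr[\mathcal C(x')\in A]$ for all inputs $x,x'$ and all measurable $A$.
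\end{definition}

Let $\mathcal P_{2,r}$ be the set of distributions on $\{x\in\R^d:\|x\|\le r\}$. The data $X_1,\dots,X_n$ are independent draws from an unknown $P\in\mathcal P_{2,r}$ with mean $\theta$. User $i$ has a public privacy level $\eps_i\in(0,1]$ and releases $Y_i=\mathcal C_i(X_i)$, where $\mathcal C_i$ is $\eps_i$-LDP and the channels use independent randomness. A \emph{protocol} consists of these channels and an estimator $\hat\theta(Y_{1:n})$. The privacy levels enter the bounds through
\[
N:=\sum_{i=1}^n\eps_i^2 .
\]

\subsection{Our Contributions}
\paragraph{Multi-Dimensional Mean Estimation.}
Our main contribution is a new proof of the following result of \cite[Section~3.1]{AFRS}.

\begin{informal}[Informal version of Theorem~\ref{thm:upper}]
For every $\beta\in(0,1)$, the weighted hemisphere protocol satisfies, with probability at least $1-\beta$,
\[
\|\hat\theta-\theta\|^2\le O\left(\frac{r^2(d+\log(1/\beta))}{N}\right).
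\]
\end{informal}

The complete argument, including privacy and unbiasedness, is in Appendix~\ref{app:upper}. Apart from Jensen's and Markov's inequalities, it uses only the elementary Gaussian identities in Fact~\ref{fact:gauss}. The sampling error is never isolated, and the output radius is never estimated, because its dependence on $d$ cancels exactly.

For completeness, Theorem~\ref{thm:lower} shows that this rate, truncated at $r^2$, is optimal. It implies the lower bound of \cite[Section~3.2]{AFRS} and is stronger when $d$ is large. Its proof is assembled from known techniques and is independent of the upper bound.

\paragraph{Distribution Learning.}
The Gaussian identity does not refer to any norm. Applied one coordinate at a time, it gives the rate of \cite[Section~4]{AFRS} without a Johnson--Lindenstrauss projection.

\begin{informal}[Informal version of Theorem~\ref{thm:dist}]
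A distribution on $d$ symbols can be learned to $\ell_\infty$ error $O(\sqrt{\log(d/\beta)/N})$ with probability at least $1-\beta$.
\end{informal}

\subsection{Minimax Quantiles}
As in \cite{AFRS}, optimality is measured by the criterion of Ma, Verchand and Samworth~\cite{MVS}:
\[
\mathcal M(\beta):=\inf_{\text{protocols}}\ \sup_{P\in\mathcal P_{2,r}}\ \inf\left\{t\ge0:\Pr\big[\|\hat\theta-\theta\|^2\le t\big]\ge1-\beta\right\}.
\]
To prove $\mathcal M(\beta)\ge t$, it suffices to find, for each protocol, a $P$ with $\Pr[\|\hat\theta-\theta\|^2\ge t]>\beta$.

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean and logarithms are natural. We write $\mu$ for the uniform probability measure on the unit sphere of $\R^d$, which is $\{-1,1\}$ when $d=1$. Densities on the sphere are taken with respect to $\mu$. A standard Gaussian vector has law $\mathcal N(0,I_d)$, and $\rho$ denotes its expected norm.

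\subsection{Related Works}
The closest work is \cite{AFRS}, to which the upper bound and the weighted algorithm are due. It followed in-expectation results in one dimension~\cite{Fallah}, and was followed by lower bounds for another tail criterion~\cite{BZOS}. Subgaussian tails for the hemisphere randomizer had been used earlier; see Smith, Thakurta and Upadhyay~\cite{STU} and the statement in \cite[Lemma~8]{Zhu}. One can shorten the subgaussian route by using the bounded density of a report to transfer tail bounds from the uniform law. That route still needs a tail bound on the sphere, an estimate of the radius, the passage from tails to centered moment-generating functions, and a norm bound for subgaussian vectors. Our proof uses none of these four steps.

Van Handel~\cite{vH} showed that every centered subgaussian vector is, up to a universal constant, a conditional expectation of a Gaussian vector; see also Song and Talagrand~\cite{ST}. Our Lemma~\ref{lem:coupling} has a conclusion of this form. We do not use their theorem, whose hypothesis is the very property that takes work in \cite{AFRS}. We build the coupling by hand from two familiar devices. The first is to write a measure as a mixture containing a measure that it dominates, as in the privacy blanket of \cite{BBGN}. The second is to average over a Gaussian length, as in the classical comparison of Rademacher and Gaussian sums~\cite[Chapter~4]{LT}. The final application of Jensen's inequality is also standard; see \cite[Lemma~C.1]{ACC} for a use in private lower bounds. Asi, Feldman and Talwar~\cite{AFT} simplified the study of spherical randomizers by switching to a Gaussian mechanism. Here the mechanism stays the same, and the Gaussian appears only in the analysis.

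For lower bounds, the rate $r^2\min(d/N,1)$ in expectation follows from Duchi and Rogers~\cite[Corollary~3]{DR}. We use their product Bernoulli family, together with the orthogonality argument of Acharya, Canonne, Sun and Tyagi~\cite{ACST}.

\section{Multi-Dimensional Mean Estimation}\label{sec:mean}
This section describes the protocol and states the two bounds. Full proofs are in Appendix~\ref{app:mean}.

\subsection{Upper Bounds}
Algorithm~\ref{alg:main} combines Algorithms~3 and~4 of \cite{AFRS}. Its last line includes the fallback to the zero vector that their proof uses in the trivial regime. The radius $B_i$ is the unique one that makes $Y_i$ unbiased.\footnote{In closed form, $B_i=(r/a_i)\sqrt\pi\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$; we never need this expression. The formula printed in Algorithm~4 of \cite{AFRS} is twice this value. That is a misprint: their text and proof both require unbiased reports, and the printed radius would give $\E Y_i=2\theta$.}

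\begin{algorithm}[ht]
\caption{Weighted Hemisphere Protocol \cite{DJW,AFRS}}\label{alg:main}
\begin{algorithmic}[1]
\Require Data with $\|X_i\|\le r$, privacy levels $\eps_i$, failure probability $\beta$.
\Ensure Estimate $\hat\theta$.
\For{$i=1,\dots,n$}
\State $a_i\gets(e^{\eps_i}-1)/(e^{\eps_i}+1)$ and $B_i\gets\sqrt{\pi/2}\;r\rho/a_i$.
\State $v_i\gets\pm X_i/\|X_i\|$ with probabilities $\frac12(1\pm\|X_i\|/r)$, reading $0/\|0\|$ as a fixed unit vector.
\State Draw a unit vector $U_i$ uniformly from $\{u:\pm\langle u,v_i\rangle>0\}$, with probabilities $\frac12(1\pm a_i)$.
\State Release $Y_i\gets B_iU_i$.
\EndFor
\State $\bar Y\gets\sum_iw_iY_i$, where $w_i=\eps_i^2/N$.
\State Return $\hat\theta=\bar Y$ if $64(d+\log(1/\beta))\le N$, and $\hat\theta=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\eps_1,\dots,\eps_n\in(0,1]$ and $\beta\in(0,1)$. Algorithm~\ref{alg:main} is $\eps_i$-LDP for each user $i$, and for every $P\in\mathcal P_{2,r}$,
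\[
\Pr\left[\|\hat\theta-\theta\|^2\le r^2\min\left(64\,\frac{d+\log(1/\beta)}{\sum_{i=1}^n\eps_i^2},\,1\right)\right]\ge1-\beta .
\]
\end{theorem}

The theorem rests on the following identity.

\begin{lemma}[Gaussian coupling]\label{lem:coupling}
On an extension of the probability space there is a standard Gaussian vector $G$ such that
\[
\bar Y-\theta=\sigma\,\E[G\mid Y_{1:n}],
\]
where $\sigma>0$ is a constant with $\sigma^2\le16r^2/N$.
\end{lemma}

\begin{proof}[Proof Sketch]
The density of $U_i$ is at most $1+a_i$. We can therefore produce a uniform direction that equals $U_i$ on a coin toss of probability $1/(1+a_i)$ and is drawn afresh otherwise. An independent Gaussian length turns it into a standard Gaussian $G_i$. The conditional mean of $G_i$ is a multiple of $Y_i$ plus a constant vector, and it has mean zero, so it is a multiple of $Y_i-\theta$. Summing over $i$ gives the lemma. Jensen's inequality for $z\mapsto e^{\|z\|^2/4}$, followed by Markov's inequality, gives the theorem.
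\end{proof}

When $d=1$, each user sends a single bit, and Theorem~\ref{thm:upper} gives the single-dimensional rate $O(r^2\log(1/\beta)/N)$ for $\beta\le1/2$.

\subsection{Lower Bounds}
The hard distributions consist of $k$ independent biased signs. One Assouad-type calculation produces the term $d$ when $k=d$, and the term $\log(1/\beta)$ when $k=1$.

\begin{theorem}\label{thm:lower}
Let $\eps_1,\dots,\eps_n\in(0,1]$ and $\beta\in(0,3/20]$. Then
\[
\mathcal M(\beta)\ge\frac{r^2}{800}\min\left(\frac{d+\log(1/\beta)}{N},\,1\right).
\]
\end{theorem}

The bound in \cite{AFRS} has the additional term $\log(1/\beta)/N+1/\sqrt N$ inside the minimum. For constant $\beta$, this leaves a gap when $1\ll N\ll d^2$, which Theorem~\ref{thm:lower} does not have.

\section{Distribution Learning}\label{sec:dist}
Suppose each user holds a symbol drawn from a distribution $p$ on $\{1,\dots,d\}$. Encode the symbol as a standard basis vector $X_i$, so that $r=1$ and $\theta=p$. Compute $\bar Y$ as in Algorithm~\ref{alg:main}, and let $\hat p$ be the result of clipping each coordinate to $[0,1]$.

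\begin{theorem}\label{thm:dist}
Let $d\ge2$, $\eps_1,\dots,\eps_n\in(0,1]$ and $\beta\in(0,1)$. For every $p$,
\[
\Pr\left[\|\hat p-p\|_\infty\le\min\left(8\sqrt{\frac{\log(d/\beta)}{N}},\,1\right)\right]\ge1-\beta .
\]
\end{theorem}

This matches the accuracy stated in \cite[Section~4]{AFRS}. It does not match the communication cost of the algorithm there, since each report here is a vector in $\R^d$.

\section{Conclusion}
The error of the weighted hemisphere average is a conditional expectation of a Gaussian vector with variance at most $16r^2/N$ per coordinate. Every convex function of the error therefore has expectation no larger than for that Gaussian. This accounts for both the additive dependence $d+\log(1/\beta)$ in $\ell_2$ and the dependence $\log(d/\beta)$ in $\ell_\infty$. Unequal privacy levels cost no extra work, because the variances of independent Gaussians add.

\appendix

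\section{Background Results}
\subsection{Gaussian Vectors}
\begin{fact}\label{fact:gauss}
Let $G$ be a standard Gaussian vector in $\R^d$.
\begin{enumerate}
\item[(a)] If $V\sim\mu$, and $R$ is independent of $V$ with the law of $\|G\|$, then $RV$ has the law of $G$.
\item[(b)] If $G_1,\dots,G_n$ are independent copies of $G$, then $\sum_is_iG_i$ has the law of $(\sum_is_i^2)^{1/2}G$.
\item[(c)] $\E[G\,\sgn\langle G,v\rangle]=\sqrt{2/\pi}\,v$ for every unit vector $v$.
\item[(d)] $\E\,e^{\|G\|^2/4}=2^{d/2}$.
\end{enumerate}
\end{fact}
Part (a) is rotation invariance, and (b) is the addition of variances. In (c), the component of $G$ orthogonal to $v$ is centered and independent of $\langle G,v\rangle$, and $\E|\langle G,v\rangle|=\sqrt{2/\pi}$. In (d), each coordinate contributes the factor $(2\pi)^{-1/2}\int e^{-t^2/4}\,dt=\sqrt2$.

\subsection{Lower Bound Techniques}
The following facts are used only for Theorem~\ref{thm:lower}. The Kullback--Leibler divergence is additive over product measures. Since $\log t\le t-1$, it satisfies $\KL(Q'\|Q)\le\int(dQ'/dQ-1)^2\,dQ$.

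\begin{fact}[Bretagnolle--Huber inequality; see {\cite[Lemma~2.6]{Tsy}}]\label{fact:BH}
For probability measures $Q,Q'$ and any event $A$, we have $Q(A)+Q'(A^c)\ge\frac12e^{-\KL(Q'\|Q)}$.
\end{fact}

\section{Missing Proofs from Section~\ref{sec:mean}}\label{app:mean}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Privacy and unbiasedness.}
Given $v_i$, the direction $U_i$ has density $1+a_i\sgn\langle u,v_i\rangle$. Averaging over the sign of $v_i$, its density given $X_i=x$ is
\begin{equation}\label{eq:density}
1+a_i\frac{\|x\|}{r}\sgn\langle u,x\rangle\ \in\ [1-a_i,\,1+a_i].
\end{equation}
Since $(1+a_i)/(1-a_i)=e^{\eps_i}$, the channel is $\eps_i$-LDP. By Fact~\ref{fact:gauss}(a) and (c), $\rho\int u\sgn\langle u,v\rangle\,d\mu(u)=\sqrt{2/\pi}\,v$ for every unit vector $v$. As $\int u\,d\mu(u)=0$, we get
\[
\E[Y_i\mid X_i=x]=B_i\cdot\frac{a_i}{r\rho}\sqrt{\frac2\pi}\;x=x,
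\qquad\text{and so}\qquad \E Y_i=\theta .
\]

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
By \eqref{eq:density}, the unconditional density $f_i$ of $U_i$ is at most $1+a_i$. Hence $g_i=(1+a_i-f_i)/a_i$ is a probability density on the sphere. Draw $W_i$ from $g_i$, draw $R_i$ with the law of the norm of a standard Gaussian vector, and toss a coin to set
\[
V_i=\begin{cases}U_i&\text{with probability }1/(1+a_i),\\ W_i&\text{with probability }a_i/(1+a_i),\end{cases}
\qquad G_i=R_iV_i .
\]
All these draws and coins are independent of one another and of the reports. The density of $V_i$ is $(f_i+a_ig_i)/(1+a_i)=1$. By Fact~\ref{fact:gauss}(a), $G_1,\dots,G_n$ are independent standard Gaussian vectors.

Averaging over $R_i$, $W_i$ and the coin gives
\[
\E[G_i\mid Y_{1:n}]=\frac{\rho}{1+a_i}\big(U_i+a_i\,\E W_i\big)=\frac{Y_i}{\sigma_i}+b_i,
\qquad \sigma_i:=\frac{(1+a_i)B_i}{\rho}=\frac{\sqrt{2\pi}\,r}{1-e^{-\eps_i}},
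\]
where $b_i$ is a deterministic vector. Taking expectations shows that $b_i=-\theta/\sigma_i$. Thus $Y_i-\theta=\E[\sigma_iG_i\mid Y_{1:n}]$. Since the weights sum to one,
\[
\bar Y-\theta=\E\Big[\sum_iw_i\sigma_iG_i\ \Big|\ Y_{1:n}\Big].
\]
By Fact~\ref{fact:gauss}(b), the inner sum is $\sigma G$, with $G$ standard Gaussian and $\sigma^2=\sum_iw_i^2\sigma_i^2$. Concavity gives $1-e^{-\eps_i}\ge(1-e^{-1})\eps_i$, so $\sigma_i\le4r/\eps_i$. With $w_i=\eps_i^2/N$, this yields $\sigma^2\le16r^2/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The function $z\mapsto e^{\|z\|^2/4}$ is convex. By Lemma~\ref{lem:coupling}, the conditional Jensen inequality and Fact~\ref{fact:gauss}(d),
\[
\E\exp\left(\frac{\|\bar Y-\theta\|^2}{4\sigma^2}\right)\le\E\,e^{\|G\|^2/4}=2^{d/2}\le e^d .
\]
By Markov's inequality, with probability at least $1-\beta$,
\[
\|\bar Y-\theta\|^2\le4\sigma^2\big(d+\log(1/\beta)\big)\le\frac{64r^2\big(d+\log(1/\beta)\big)}{N}.
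\]
If the right side is at most $r^2$, the algorithm returns $\bar Y$. Otherwise it returns $0$, whose squared error is $\|\theta\|^2\le r^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix a protocol, an integer $1\le k\le d$ and $\delta\in(0,1/2]$. For $\nu\in\{-1,1\}^k$, let $P_\nu\in\mathcal P_{2,r}$ be the law of $(r/\sqrt k)(\xi_1,\dots,\xi_k,0,\dots,0)$, where the $\xi_j$ are independent signs with means $\delta\nu_j$. Its mean is $\theta_\nu=(r\delta/\sqrt k)(\nu,0)$. Let $M_\nu$ be the law of $Y_{1:n}$ under $P_\nu$, and let $\nu^j$ be $\nu$ with coordinate $j$ flipped. The next lemma is the orthogonality argument of \cite{ACST}, specialized to this setting.

\begin{lemma}\label{lem:KL}
For every $\nu$, we have $\sum_{j=1}^k\KL(M_{\nu^j}\|M_\nu)\le4\delta^2N$.
\end{lemma}

\begin{proof}
Write $\E_\nu$ for the expectation over $\xi$ under $P_\nu$. We have
\[
\frac{dP_{\nu^j}}{dP_\nu}=1+h_j,\qquad h_j=\frac{-2\delta\nu_j\xi_j}{1+\delta\nu_j\xi_j}.
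\]
Under $P_\nu$ the $h_j$ are independent and centered, hence orthogonal, and $\E_\nu h_j^2=4\delta^2/(1-\delta^2)\le16\delta^2/3$.

Fix a user $i$. Let $m_\nu$ be the law of $Y_i$ under $P_\nu$, and let $q_y(\xi)$ be the density at $y$ of $Y_i$ given $\xi$, with respect to $m_\nu$. It exists because each of the finitely many values of $\xi$ has positive probability. For almost every $y$, we have $\E_\nu q_y=1$ and, by privacy, $\max q_y\le e^{\eps_i}\min q_y$. Since $\min q_y\le1$, the values of $q_y$ lie in an interval of length $e^{\eps_i}-1\le(e-1)\eps_i\le\sqrt3\,\eps_i$. Their variance therefore satisfies $\E_\nu(q_y-1)^2\le3\eps_i^2/4$. By Bessel's inequality,
\[
\sum_{j=1}^k\left(\frac{dm_{\nu^j}}{dm_\nu}(y)-1\right)^2
=\sum_{j=1}^k\big(\E_\nu[h_j(q_y-1)]\big)^2
\le\frac{16\delta^2}{3}\cdot\frac{3\eps_i^2}{4}=4\delta^2\eps_i^2 .
\]
Integrating against $m_\nu$ gives $\sum_j\KL(m_{\nu^j}\|m_\nu)\le4\delta^2\eps_i^2$. The lemma follows by summing over the users.
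\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $L=\max(d,\log(1/\beta))$ and $\delta^2=\min(L/N,1)/20$. Draw $\nu$ uniformly from $\{-1,1\}^k$, and run the protocol on data from $P_\nu$. Let $\hat\nu_j=1$ if $\hat\theta_j\ge0$ and $\hat\nu_j=-1$ otherwise. Let $H\in[0,1]$ be the fraction of $j\le k$ with $\hat\nu_j\ne\nu_j$. Each wrong sign adds at least $r^2\delta^2/k$ to the squared error, so
\begin{equation}\label{eq:hamming}
\|\hat\theta-\theta_\nu\|^2\ge r^2\delta^2H .
\end{equation}
Pair $\nu$ with $\nu^j$, and apply Fact~\ref{fact:BH}, the convexity of $e^{-t}$ and Lemma~\ref{lem:KL}:
\[
\E H=\frac1{k2^k}\sum_{\nu,j}\frac{M_\nu(\hat\nu_j\ne\nu_j)+M_{\nu^j}(\hat\nu_j=\nu_j)}2
\ge\frac14e^{-4\delta^2N/k}\ge\frac14e^{-L/(5k)} .
\]

If $L=d$, take $k=d$. Then $\E H\ge e^{-1/5}/4>1/5$, and hence
\[
\Pr[H\ge1/20]\ge\E H-1/20>3/20\ge\beta .
\]
Otherwise $L=\log(1/\beta)$, and we take $k=1$. Then $H\in\{0,1\}$, and since $\beta\le3/20<4^{-5/4}$,
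\[
\Pr[H\ge1/20]=\E H\ge\beta^{1/5}/4>\beta .
\]

In both cases, \eqref{eq:hamming} shows that for some fixed $\nu$ the squared error is at least $r^2\delta^2/20$ with probability greater than $\beta$. Therefore $\mathcal M(\beta)\ge r^2\min(L/N,1)/400$. The theorem follows from $L\ge(d+\log(1/\beta))/2$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:dist}}
\subsection{Proof of Theorem~\ref{thm:dist}}
\begin{proof}
By Lemma~\ref{lem:coupling} with $r=1$ and Jensen's inequality, $\E\,e^{\lambda\langle\bar Y-p,\,v\rangle}\le e^{\lambda^2\sigma^2/2}$ for every unit vector $v$ and every $\lambda\in\R$. For $t>0$, apply Markov's inequality with $\lambda=t/\sigma^2$ to each of the $2d$ signed basis vectors. This gives
\[
\Pr\big[\|\bar Y-p\|_\infty>t\big]\le2d\,e^{-t^2/(2\sigma^2)}\le2d\,e^{-Nt^2/32}.
\]
At $t=8\sqrt{\log(d/\beta)/N}$, the right side equals $2\beta^2/d\le\beta$. Clipping to $[0,1]$ does not increase the error in any coordinate, and it ensures $\|\hat p-p\|_\infty\le1$.
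\end{proof}

\end{document}
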